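# Optimal Rate Exponents for Generic Stable ARX Systems with Power-Law Noise Using Binary Sensors with Adjustable Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** Noise with tail index $\alpha<2$ makes autoregressive coefficients easier to estimate: $n$ exact outputs give errors of order $n^{-1/\alpha}$. We ask how much of this gain survives if each output is only compared with an adjustable threshold. We consider stable ARX systems of known orders, with i.i.d. light-tailed inputs and i.i.d. noise whose density is comparable to $(1+|x|)^{-1-\alpha}$. Let $\rho$ be the largest and $\mu$ the $(\lfloor p/2\rfloor+1)$-th largest modulus of the $p$ poles, and let

$$\beta=\min\Big\{2,\ 1+\alpha,\ \alpha\,\frac{\log(2/\rho)}{\log(2\mu/\rho)}\Big\},$$

where the last term is omitted if $2\mu\le\rho$. We construct a scheme which knows neither $\alpha$ nor the noise density and which, for almost every system, estimates the autoregressive coefficients with error at most $n^{-1/\beta+o(1)}$, almost surely. For smooth noise densities we prove that no scheme improves this exponent on a set of systems of positive measure.

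---

## 1. INTRODUCTION

Identification from binary measurements is by now a well developed subject (Wang et al. [2010]). Csáji and Weyer [2012] proposed sign-error algorithms for ARX systems whose sensor has an *adjustable threshold* and whose noise has an unknown distribution with finite variance. Much of the later work concerns the constant in an error of order $n^{-1/2}$, by means of adaptive thresholds (You [2015]), optimized fixed thresholds (Shi et al. [2026]), or an encoder which first processes the exact outputs (Liu et al. [2026]). Guo et al. [2026] need no moment conditions and obtain a cube-root rate, up to logarithms, for FIR systems with a fixed threshold.

With exact outputs, infinite variance is an advantage. Each large shock starts a transient which displays the dynamics with little relative error. Hence the autoregressive coefficients can be estimated at rate $n^{-1/\alpha}$, where $\alpha<2$ is the tail index (Hannan and Kanter [1977], Davis et al. [1992], Andrews et al. [2009]).

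Can a binary sensor profit from such shocks? Their amplitudes are unknown, and the transient decays while the threshold is looking for it. We are not aware of an earlier study of this question. Kipnis and Duchi [2022] sketch a one-bit estimator faster than $n^{-1/2}$ for the uniform location family, but there the gain comes from the jumps of the density.

We answer the question for almost every stable system, assuming i.i.d. light-tailed inputs and a smooth power-law noise density. The best exponent for the autoregressive coefficients is $1/\beta$, with $\beta$ as in the abstract. For example, a first-order system with Cauchy noise admits an exponent larger than $1/2$ exactly when its pole has modulus above $1/2$. Since $\beta>\alpha$, the sensor also costs a power of $n$ compared with exact outputs.

The three terms of $\beta$ correspond to three strategies, which we first describe informally.

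- *Ignore the shocks.* This gives the rate $n^{-1/2}$.
- *Guess the amplitude.* A shock within distance one of a chosen level $L$ arrives once in about $L^{1+\alpha}$ steps, and it yields accuracy $1/L$.
- *Bisect the amplitude.* A shock of order $L$ arrives once in about $L^\alpha$ steps. Bisection brings the threshold within noise level of the output after $k$ steps, where $L(\rho/2)^k\approx1$. A mode of modulus $\mu$ then still has size $(2\mu/\rho)^k$.

It is the *median* pole that matters in the last strategy, and not the smallest. Each surviving mode reveals a pole and a residue, while one number is lost to the unknown amplitude. Thus $m$ modes determine $p$ coefficients when $2m-1\ge p$.

Our initial estimate combines the FIR approximation of Csáji and Weyer [2012] with uniform dither (Gray and Stockham [1993]). We also borrow stagewise refinement of thresholds (Baraniuk et al. [2017]), racing of candidates (Maron and Moore [1994]), and the annihilating filters of Prony's method. The lower bound counts bit strings as data-rate theorems do (Nair and Evans [2004]), and its last step follows the idea of Le Cam [1953] that superefficiency is confined to null sets.

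### 1.1 Outline

Section 2 contains the model and the assumptions. In Section 3 we construct the scheme and bound its error. Section 4 proves the matching lower bound, Section 5 gives examples, and Section 6 discusses what remains open.

### 1.2 Notations

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $\mathbb I(\cdot)$ is the indicator, and TV is total variation distance. Rational functions of the delay $z^{-1}$ act as causal filters. Constants in $O(\cdot)$ may depend on the true system and on the input and noise distributions, but not on time, stage or candidate.

## 2. PRELIMINARIES

### 2.1 Problem Setting

For $p,q\ge1$, let $A(z)\triangleq1-\sum_{i=1}^pa_iz^{-i}$ and $B(z)\triangleq\sum_{i=1}^qb_iz^{-i}$. The system is

$$AX_t=BU_t+N_t,\qquad Y_t\triangleq\mathbb I(X_t\le C_t),\qquad t\ge1, \tag{1}$$

with all signals zero for $t\le0$. The unknown parameter is $\theta=(a,b)$.

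A *scheme* chooses $C_t$ as a measurable function of $(U_s,Y_s)_{s<t}$ and an independent random seed $\Xi$. It computes $\hat\theta_n=(\hat a_n,\hat b_n)$ from $\Xi$ and $(U_s,Y_s)_{s\le n}$. The law of these data is denoted by $\mathbb P^n_\theta$.

The poles, that is, the roots of $z^pA(z)$, are ordered so that $|\lambda_1|\ge\dots\ge|\lambda_p|$. We put

$$m\triangleq\lfloor p/2\rfloor+1,\qquad \rho\triangleq|\lambda_1|,\qquad \mu\triangleq|\lambda_m|,\qquad \gamma\triangleq2\mu/\rho,$$

$$\beta\triangleq\min\{2,\,1+\alpha,\,\beta_0\},\qquad \beta_0\triangleq\begin{cases}\alpha\log(2/\rho)/\log\gamma&\text{if }\gamma>1,\\ \infty&\text{otherwise.}\end{cases} \tag{2}$$

Let $h_j=h_j(a)$ be the impulse response of $1/A$, with $h_j=0$ for $j<0$. If the poles are simple, then for $j\ge0$

$$h_j=\sum_{i=1}^pr_i\lambda_i^j,\qquad r_i=\frac{\lambda_i^{p-1}}{\prod_{l\ne i}(\lambda_i-\lambda_l)}. \tag{3}$$

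### 2.2 System Assumptions

*Assumption 1.* $(N_t)_t$ is i.i.d. with density $f$. For some $\alpha\in(0,2)$, the function $(1+|x|)^{1+\alpha}f(x)$ is bounded away from zero and infinity.

*Assumption 2.* $(U_t)_t$ is i.i.d. and independent of the noise. It has zero mean and unit variance, and $\mathbb E e^{\tau|U_t|}<\infty$ for some $\tau>0$.

*Assumption 3.* The orders are known and $\theta$ is *generic*. By this we mean that $\rho<1$ and

- (G1) $A$ and $B$ are coprime, and the $p+1$ coefficients of $A$ and the $2p+1$ coefficients of $A^2$ are nonzero;
- (G2) the poles are simple, and only conjugate poles have equal moduli;
- (G3) $\inf_{j\ge0}(j+1)^2|h_j|\rho^{-j}>0$.

The last assumption is needed only for the lower bound.

*Assumption 4.* The function $\ell\triangleq\log f$ is twice continuously differentiable, and $x\ell'(x)$ and $\ell''(x)$ are bounded.

Student's density with $\alpha$ degrees of freedom satisfies Assumptions 1 and 4.

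### 2.3 Generic Systems

*Lemma 1.* Lebesgue almost every stable $\theta$ is generic.

*Proof.* Condition (G1), simplicity of the poles, and each condition $h_j\ne0$ can fail only on the zero set of a nonzero polynomial. Near a system with simple poles, the real poles and the moduli and arguments of the complex pairs are smooth coordinates. In these coordinates (G2) clearly holds almost everywhere.

Assume (G1), (G2) and $h_j\ne0$ for all $j\ge0$. If $\lambda_1$ is real, then $h_j/\lambda_1^j\to r_1\ne0$, which gives (G3). Otherwise $\lambda_1=\rho e^{\mathrm i\omega}$, and $h_j\rho^{-j}$ equals $2|r_1|\cos(j\omega+\arg r_1)$ plus an exponentially small term. On a small coordinate box, the $\omega$-derivative of the phase lies in $[j/2,2j]$ for large $j$. Thus the cosine is smaller than $j^{-2}$ in modulus only on a set of measure $O(j^{-2})$. The Borel–Cantelli lemma gives (G3) almost everywhere. $\square$

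## 3. SEQUENTIAL ESTIMATION

Assumptions 1–3 are in force throughout this section.

### 3.1 General Form of the Scheme

Time is divided into epochs $(n,2n]$, where $n$ is a power of two. Algorithms A, B and C are run in the three thirds of each epoch. Each returns an estimate of $a$ and an error radius. The estimate with the smallest radius is reported until the next epoch ends, together with the estimate of $b$ from Algorithm A.

Unspecified thresholds are zero. If an instruction is undefined, for example because a matrix is singular, the epoch returns zero. All statements below concern large $n$. We use

$$T\triangleq\lceil\log^2n\rceil,\qquad K\triangleq\lceil\sqrt{\log n}\,\rceil,\qquad w\triangleq\exp\big((\log n)^{3/4}\big).$$

We write $x\lesssim y$ if $x\le e^{O(\sqrt{\log n})}y$. The hidden factor is eventually smaller than any fixed positive power of $w$, while $w=n^{o(1)}$.

An event holds *with high probability* if its complement has probability $O(w^{-\epsilon})$ for some $\epsilon>0$. Such bounds are summable over the epochs. By a union bound, the following event holds with high probability:

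$$\mathcal E\triangleq\big\{|U_t|\le T\text{ and }|N_t|\le\exp((\log n)^{3/2})\text{ for all }t\le2n\big\}.$$

### 3.2 Algorithm A: FIR Approximation

Let $d\triangleq p+q$ and $\varphi_t\triangleq(U_{t-1},\dots,U_{t-d})^{\mathrm T}$. Let $c=(c_1,\dots,c_d)^{\mathrm T}$ consist of the first impulse response coefficients of $B/A$. Then $X_t=\varphi_t^{\mathrm T}c+W_t$, where $W_t$ depends only on the noise and on the inputs before time $t-d$.

Start with $\hat c=0$ and perform $T$ stages. Each uses $n_0\triangleq\lfloor n/(4dT)\rfloor$ measurements, with successive measurements $d$ steps apart. The thresholds are $C_t=\varphi_t^{\mathrm T}\hat c+w\xi_t$, where the $\xi_t$ are independent and uniform on $[-1,1]$. At the end of a stage, set

$$\hat c\leftarrow\hat c+\frac1{n_0}\sum_tw\,\varphi_t(1-2Y_t). \tag{4}$$

Finally, obtain $\bar\theta=(\bar a,\bar b)$ by solving

$$c_i=b_i+\sum_{j<i}a_jc_{i-j},\qquad i=1,\dots,d, \tag{5}$$

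with $\hat c$ in place of $c$. Coefficients beyond the orders are zero in (5).

*Lemma 2.* With high probability, $\|\bar\theta-\theta\|\le\varepsilon_A\triangleq w^3n^{-1/2}$.

*Proof.* Consider a stage whose initial error $\Delta=c-\hat c$ satisfies $\|\Delta\|\le\|c\|+1$. Let $\chi$ denote clipping to $[-w,w]$. Averaging $w(1-2Y_t)$ over $\xi_t$ gives $\chi(W_t+\varphi_t^{\mathrm T}\Delta)$.

Condition on the noise, the earlier dithers, and the inputs before $t-d$. Since $\varphi_t$ has zero mean and identity covariance, the summand in (4) has conditional mean

$$\Delta+\mathbb E_\varphi\big[\varphi\,\big(\chi(W_t+\varphi^{\mathrm T}\Delta)-\chi(W_t)-\varphi^{\mathrm T}\Delta\big)\big].$$

The inner difference is at most $|\varphi^{\mathrm T}\Delta|$ in modulus, and it vanishes if both $|W_t|$ and $|\varphi^{\mathrm T}\Delta|$ are at most $w/2$. Hence the second term has norm at most $\|\Delta\|\big(d\,\mathbb I(|W_t|>w/2)+o(1)\big)$.

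Stability gives $\sup_t\mathbb E|W_t|^{\alpha/2}<\infty$. By Markov's inequality, the fraction of measurements with $|W_t|>w/2$ exceeds $1/(4d)$ with probability $O(w^{-\alpha/2})$. The martingale part of the average in (4) has mean square at most $dw^2/n_0$. Thus, except with probability $O(w^{-\alpha/2})$, the new error is at most $\|\Delta\|/2+w^2/\sqrt{n_0}$. After $T$ stages, $\|\hat c-c\|\lesssim w^2n^{-1/2}$ with high probability.

It remains to see that (5) is nonsingular at the true $c$. A null vector gives polynomials $\tilde A,\tilde B$ in $z^{-1}$, of degrees at most $p,q$ and without constant terms, such that $\tilde B+\tilde AB/A=O(z^{-d-1})$. Then $A\tilde B+\tilde AB$, which has degree at most $d$, is zero. By (G1), $\tilde A$ is a constant multiple of $A$, so $\tilde A=\tilde B=0$. $\square$

From now on, suppose that the conclusion of Lemma 2 holds. Let $\mathcal C$ be the open ball of radius $n^{-1/3}$ around $\bar a$, which contains $a$. Primes and bars mark quantities belonging to a candidate $a'\in\mathcal C$ and to $\bar a$.

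After matching their labels, the poles and residues of $a'$ are within $O(n^{-1/3})$ of the true ones. By (3) and (G3), uniformly for $a'\in\mathcal C$ and $0\le j\le2T$,

$$|h'_j-h_j|\lesssim n^{-1/3}\rho^j,\qquad \rho^j\lesssim|h'_j|\lesssim\rho^j. \tag{6}$$

Also, $(\bar\rho/\rho)^j$ and $(\bar\gamma/\gamma)^j$ tend to one uniformly in this range. By (G1), the coefficients of $A$ and $AA'$ are bounded away from zero. Their signs are *known*, being those of $\bar A$ and $\bar A^2$.

### 3.3 Fences

One bit bounds the output from one side only. The following device provides two-sided bounds.

Let $P(z)=\sum_{i=0}^lP_iz^{-i}$ have nonzero coefficients, let $(x_j)_j$ be a reference sequence, and let $v>0$ be a tolerance. The *$P$-fence* ending at time $t$ consists of the questions

$$\operatorname{sign}(P_i)\,(X_{t-i}-x_{t-i})\ge-v\ ?\qquad i=0,\dots,l.$$

Each is answered by one measurement, since ties have probability zero. Only the signs of the $P_i$ are needed. The fence is *passed* if all answers are affirmative.

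*Lemma 3.* Let $e=X-x$. If the fence is passed, then $\max_{0\le i\le l}|e_{t-i}|=O(v+|(Pe)_t|)$. The constant depends only on $l$ and on upper and lower bounds for the $|P_i|$.

*Proof.* All terms on the left of the identity

$$\sum_i|P_i|\big(\operatorname{sign}(P_i)e_{t-i}+v\big)=(Pe)_t+v\sum_i|P_i|$$

are nonnegative, so each is bounded by the right side. $\square$

Algorithms B and C work in *blocks*, in which we use local time $-2T\le j\le2T$. On $\mathcal E$, the inputs contribute $O(T)$ to the output, and noise from before the block contributes $o(1)$ once $j\ge-T$. Therefore

$$X_j=\sum_{i=-2T}^jh_{j-i}N_i+O(T),\qquad -T\le j\le2T. \tag{7}$$

A block is *calm* if $|N_j|\le T^{2/\alpha}$ at all its times $j\ne0$. This event is independent of $N_0$ and has probability at least $1/2$. In a calm block, (7) gives $|X_j-N_0h_j|\lesssim1$.

Consider now an $AA'$-fence ending at $t\ge2p$, with reference $x_j=yh'_j$ and tolerance $v\ge w$. Since $(A'x)_j=0$ for $j\ge1$, we have $(AA'e)_t=(A'(N+BU))_t$. So, on $\mathcal E$, if this fence is passed and $|N_j|\le w$ throughout its window, then

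$$|X_j-yh'_j|=O(v),\qquad t-2p\le j\le t. \tag{8}$$

### 3.4 Races

A *race* selects one of $w^{O(1)}$ candidates. In each round, every candidate is tested on a new block, in a fixed order. The first candidate to pass $T$ tests wins. A race that is unfinished when its algorithm runs out of time is discarded.

The candidates will form nets of open sets. These are maximal separated sets, chosen greedily among rational points, so that the choice is measurable.

*Lemma 4.* Condition on the past at the start of a race, and call some of the candidates *bad*. Suppose that, for some $\pi>0$, the following implications hold on $\mathcal E$.

- (R1) One particular candidate passes whenever the noise of its block lies in a certain set of probability at least $\pi$.
- (R2) A bad candidate passes only if the noise of its block lies in a certain set of probability at most $\pi/20$.

Then on $\mathcal E$, outside an event of probability $w^{O(1)}e^{-T/4}$, the race needs at most $\lceil2T/\pi\rceil$ rounds and no bad candidate wins.

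*Proof.* The noises of different blocks are independent. In $\lceil2T/\pi\rceil$ rounds, the expected number of events in (R1) is at least $2T$. By Chernoff's bound, there are fewer than $T$ with probability at most $e^{-T/4}$. For each bad candidate, the expected number of events in (R2) is at most $3T/20$, so there are $T$ or more with probability at most $(3e/20)^T$. A union bound completes the proof. $\square$

An epoch has at most $2T$ races, so these conclusions hold for all of them with high probability.

### 3.5 Algorithm B: Guessing the Amplitude

Put $a^{(0)}=\bar a$. Stage $k=1,2,\dots$ uses $L=2^k$, as long as $L\le n$. Its candidates form a $1/L$-net of

$$\{a'\in\mathcal C:\|a'-a^{(k-1)}\|<3w^2/L\},$$

so there are $O(w^{2p})$ of them. The test of $a'$ consists of $K$ consecutive disjoint $AA'$-fences, starting at local time zero, with reference $x_j=Lh'_j$ and tolerance $w$. All of them must be passed.

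The winner of the race is $a^{(k)}$. If $k$ is the last completed stage, the algorithm returns $a^{(k)}$ and $\varepsilon_B\triangleq w^22^{-k}$.

*Lemma 5.* With high probability, the error of Algorithm B is at most $\varepsilon_B$, and $\varepsilon_B\le n^{-1/(1+\alpha)+o(1)}$.

*Proof.* We prove $\|a^{(k)}-a\|\le w^22^{-k}$ by induction, the case $k=0$ being clear. At stage $k$, call $a'$ bad if $\|a'-a\|>w^2/L$.

Part (i): Condition (R1). By the induction hypothesis, some candidate has $\|a'-a\|\le1/L$, and hence $\sup_jL|h'_j-h_j|=O(1)$. In a calm block with $N_0\in[L,L+1]$ we then have $|X_j-Lh'_j|\lesssim1$, so the test is passed. We can take $\pi$ of order $L^{-1-\alpha}$, which is at least of order $n^{-3}$.

Part (ii): Condition (R2). Suppose that a fence ending at $t$ is passed and that $|N_j|\le w$ in its window. By (1) and (8), for $t-p<j\le t$,

$$L\sum_{i=1}^p(a'_i-a_i)h'_{j-i}=(Ax)_j=(AX)_j-(Ae)_j=O(w).$$

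The rows of the matrix $(h'_{j-i})_{j,i}$ are $p$ consecutive iterates of the first unit vector under the companion matrix of $A'$. Hence its determinant has modulus $|a'_p|^{t-p}$. Its entries are bounded and $t=O(K)$, so its inverse has norm $\lesssim1$. It follows that $\|a'-a\|\lesssim w/L$, and $a'$ is not bad.

Thus a bad candidate can pass only if each of the $K$ windows contains a noise term of modulus above $w$. This has probability $(O(w^{-\alpha}))^K=o(n^{-3})$.

Part (iii): Duration. Lemma 4 completes the induction and shows that the first $k$ stages take at most $n^{o(1)}2^{(1+\alpha)k}$ steps. So the last completed stage has $2^k\ge n^{1/(1+\alpha)-o(1)}$. $\square$

### 3.6 The Median Pole

Bisection will reveal a late part of the transient, up to scale. Let $H_k(a)\triangleq(h_k,\dots,h_{k+2p})$, and let $D_k(a,a')$ be the sine of the angle between the lines spanned by $H_k(a)$ and $H_k(a')$:

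$$D_k(a,a')\triangleq\min_{s\in\mathbb R}\frac{\|H_k(a)-sH_k(a')\|}{\|H_k(a)\|}. \tag{9}$$

The same formula, applied to any two points of $\mathcal C$, defines a pseudometric.

*Lemma 6.* Let $a'\in\mathcal C$ and $0\le k\le T$. Let $D=D_k(a,a')$, and let $s$ be the minimizer in (9). Then $s=1+o(1)$ and

- (a) $\|a'-a\|\lesssim D(\rho/\mu)^k$;
- (b) $|h_j-sh'_j|\lesssim D\rho^k\mu^{j-k}$ for $0\le j\le k+2p$;
- (c) $D_{k+1}(a,a')\lesssim D$.

*Proof.* By minimality, $|s-1|\,\|H_k(a')\|\le2\|H_k(a)-H_k(a')\|$, so (6) gives $s=1+o(1)$. Put $e_j=h_j-sh'_j$ and $\eta=\|(e_k,\dots,e_{k+2p})\|$. Then $\eta\lesssim D\rho^k$. Since $(AA'e)_j=0$ for $j>p$, we have $e_{k+2p+1}=O(\eta)$. With (6), this proves (c).

Part (i): We isolate the modes. Let $P_i(z)=\prod_{l\ne i}(z-\lambda_l)(z-\lambda'_l)$. Applying this polynomial in the forward shift to $e$ gives

$$r_iP_i(\lambda_i)\lambda_i^j-sr'_iP_i(\lambda'_i)(\lambda'_i)^j=O(\eta),\qquad j=k,\ k+1. \tag{10}$$

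The numbers $r_i$ and $P_i(\lambda_i)$ are bounded away from zero. Subtracting $\lambda'_i$ times the first relation from the second gives $|\lambda_i-\lambda'_i|=O(\eta|\lambda_i|^{-k})$. Inserting this in the first relation, we obtain

$$|\lambda_i-\lambda'_i|+|r_i-sr'_i|=O\big((k+1)\eta|\lambda_i|^{-k}\big). \tag{11}$$

For $i\le m$, the right side is $\lesssim\eta\mu^{-k}$.

Part (ii): We recover the other poles from the residues. Let $Q(z)=\prod_{l>m}(z-\lambda_l)$, and let $Q'$ be the corresponding polynomial for $a'$. By (3),

$$Q(\lambda_i)=\frac{\lambda_i^{p-1}}{r_i\prod_{l\le m,\,l\ne i}(\lambda_i-\lambda_l)},\qquad i\le m.$$

The same expression, with $\lambda'_l$ in place of $\lambda_l$ and $sr'_i$ in place of $r_i$, equals $Q'(\lambda'_i)/s$. By (11), the values of $Q-Q'/s$ at the distinct points $\lambda_1,\dots,\lambda_m$ have modulus $\lesssim\eta\mu^{-k}$.

This polynomial has degree at most $p-m\le m-1$. By Lagrange interpolation, its coefficients obey the same bound. As $Q$ and $Q'$ are monic, the bound holds for $|s-1|$, and then for the coefficients of $Q-Q'$. Together with (11), it follows that $\|a-a'\|\lesssim\eta\mu^{-k}$, which proves (a).

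Part (iii): Let $j\le k$. By (11), a mode $i\le m$ contributes $\lesssim\eta|\lambda_i|^{j-k}\le\eta\mu^{j-k}$ to $|e_j|$. By Part (ii), a mode $i>m$ contributes $\lesssim\eta\mu^{-k}|\lambda_i|^j\le\eta\mu^{j-k}$. For $k<j\le k+2p$ we have $|e_j|\le\eta$. This proves (b). $\square$

### 3.7 Algorithm C: Bisecting the Amplitude

If $\bar\gamma\le1+n^{-1/4}$, this algorithm is skipped and $\varepsilon_C\triangleq\infty$. For large $n$, it is therefore run exactly when $\gamma>1$.

Put $a^{(0)}=\bar a$. Stage $k=1,\dots,T$ uses $L=w^2(2/\bar\rho)^k$. Its candidates form a $(2^{-k}/w)$-net, with respect to $D_k$, of

$$\{a'\in\mathcal C:D_k(a',a^{(k-1)})<w^32^{-k}\}. \tag{12}$$

A volume comparison in the projective space of dimension $2p$ shows that there are $O(w^{8p})$ candidates. The test of $a'$ has four steps.

1. At times $-p-1,\dots,-1$, apply the fence of the polynomial $-\operatorname{sign}(a_1)A$, with reference zero and tolerance $w$.
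2. At time $0$, ask whether $X_0>L$.
3. Start with the interval $[L,4L]$. At times $j=1,\dots,k-1$, keep the upper half of the interval if $X_j/h'_j$ exceeds its midpoint, and the lower half otherwise. Let $\hat y$ be the midpoint of the final interval.
4. At times $k,\dots,k+2p$, apply the $AA'$-fence with reference $\hat yh'_j$ and tolerance $w^3$.

The test is passed if all answers in Steps 1, 2 and 4 are affirmative. Step 1 pins down the time of the shock, on which the residues depend.

The winner of the race is $a^{(k)}$. If $k$ is the last completed stage, the algorithm returns $a^{(k)}$ and $\varepsilon_C\triangleq w^3\bar\gamma^{-k}$.

*Lemma 7.* If $\gamma>1$, then with high probability the error of Algorithm C is at most $\varepsilon_C$, and $\varepsilon_C\le n^{-1/\beta_0+o(1)}$.

*Proof.* We prove by induction that

$$D_k(a,a^{(k)})\le w^22^{-k}. \tag{13}$$

This is trivial for $k=0$. At stage $k$, call $a'$ bad if $D_k(a,a')>w^22^{-k}$.

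Part (i): Condition (R1). By the induction hypothesis and Lemma 6(c), the set (12) contains $a$. Hence some candidate has $D_k(a,a')\le2^{-k}/w$. Let $s$ be its minimizer in (9), and put $y=sN_0$.

Consider the event that the block is calm, that $N_0\in[2L,3L]$, and that for each $1\le j<k$ the distance of $y$ from all $2^{j-1}$ possible midpoints at time $j$ exceeds $L2^{-j}/\sqrt w$. The last requirement removes a set of amplitudes of length $O(kL/\sqrt w)=o(L)$. So the event has probability $\pi$ of order $L^{-\alpha}$.

On this event $y\in[L,4L]$, and Steps 1 and 2 succeed. Since $\mu>\rho/2$, Lemma 6(b) and the choice of $L$ give

$$|X_j-yh'_j|\lesssim1+\frac Lw(\rho/2)^j\lesssim\frac Lw(\rho/2)^j,\qquad 0\le j\le k+2p.$$

By (6), $|X_j/h'_j-y|\lesssim L2^{-j}/w$. Therefore each bisection keeps the half containing $y$, and $|\hat y-y|\le3L2^{-k}$. In Step 4 we have $|X_j-\hat yh'_j|\lesssim L(\rho/2)^k\lesssim w^2$, so the test is passed.

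Part (ii): Condition (R2). Suppose that $a'$ passes. By Step 2 and (7), some $N_i$ in the block, with $i\le0$, has modulus at least a fixed positive multiple of $L$. Suppose that all other noise terms of the block have modulus at most $w$. Then $X_j=N_ih_{j-i}+O(w)$ for $j\ge-T$.

If $i\le-2$, then $(AX)_{-1}=O(w)$. Step 1 and Lemma 3 show that $X_{-1},\dots,X_{-p}$ are $O(w)$. Hence $X_0=O(w)$, which contradicts $X_0>L\ge w^2$.

If $i=-1$, then $X_0=a_1X_{-1}+O(w)$. The last question of Step 1 gives $\operatorname{sign}(a_1)X_{-1}\le w$, which again contradicts $X_0>L$.

Thus $i=0$ and $N_0\ge L/2$. By (8), Step 4 gives $\|N_0H_k(a)-\hat yH_k(a')\|=O(w^3)$. Consequently

$$D_k(a,a')\lesssim\frac{w^3}{L\rho^k}\lesssim w2^{-k},$$

and $a'$ is not bad. A bad candidate therefore needs two large noise terms in its block, one at least of order $L$ and another of modulus above $w$. This has probability $O(T^2L^{-\alpha}w^{-\alpha})=o(\pi)$.

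Part (iii): Duration and error. Lemma 4 proves (13) and shows that the first $k$ stages take at most $n^{o(1)}(2/\rho)^{\alpha k}$ steps. So the last completed stage has $(2/\rho)^{\alpha k}\ge n^{1-o(1)}$, which is also true if $k=T$. By (2), this means $\gamma^{-k}\le n^{-1/\beta_0+o(1)}$. Finally, (13) and Lemma 6(a) give $\|a^{(k)}-a\|\lesssim w^2\gamma^{-k}$, so the error is at most $\varepsilon_C$. $\square$

*Theorem 1.* The scheme above depends only on $p$ and $q$. Under Assumptions 1–3, almost surely, as $t\to\infty$,

$$\|\hat a_t-a\|\le t^{-1/\beta+o(1)},\qquad\|\hat b_t-b\|\le t^{-1/2+o(1)}.$$

*Proof.* By the Borel–Cantelli lemma, the conclusions of Lemmas 2, 5 and 7 almost surely hold in all but finitely many epochs. In such an epoch, the selected estimate has error at most $\min\{\varepsilon_A,\varepsilon_B,\varepsilon_C\}\le n^{-1/\beta+o(1)}$, and $\|\bar b-b\|\le\varepsilon_A$. These estimates are reported for $2n\le t<4n$. $\square$

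## 4. OPTIMALITY OF THE EXPONENT

*Theorem 2.* Let Assumptions 1, 2 and 4 hold. Fix $\epsilon>0$ and any scheme, which may depend on $f$.

- (a) For every generic $\theta=(a,b)$ there are stable parameters $\theta_n=(a_n,b)$, with $\|a_n-a\|$ of exact order $n^{-1/\beta-\epsilon}$, such that $\mathrm{TV}(\mathbb P^n_\theta,\mathbb P^n_{\theta_n})\to0$.
- (b) The stable parameters at which $n^{1/\beta+\epsilon}\|\hat a_n-a\|$ is bounded in probability form a Lebesgue null set.
- (c) If the thresholds do not depend on past bits, then (a) and (b) hold with $\min\{2,1+\alpha\}$ in place of $\beta$.

*Proof.* We will (i) choose a perturbation that is invisible in the slow modes; (ii) couple the two systems so that their bits agree; (iii) bound the cost of the coupling; (iv) show that thresholds rarely come close to a large transient; and (v) deduce the statement on null sets.

Part (i): Factor $A=A_1A_2$, with constant terms one, where $A_1$ carries the poles of modulus strictly larger than $\mu$. Both factors are real, and $\deg A_1\le\lfloor p/2\rfloor\le\deg A_2$. For small $\delta>0$ define

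$$A^\delta\triangleq\frac{A_1(A_2+\delta A_1)}{1+\delta}.$$

This is a stable polynomial of degree at most $p$ with constant term one. Let $\theta^\delta=(a^\delta,b)$ be the corresponding parameter. Since $A^\delta-A=\delta A_1(A_1-A_2)/(1+\delta)$ and $A_1\ne A_2$, the distance $\|a^\delta-a\|$ has exact order $\delta$. Moreover,

$$G\triangleq\frac1{(1+\delta)A^\delta}-\frac1A=\frac{-\delta}{A_2(A_2+\delta A_1)}. \tag{14}$$

The poles of $A_1$ have cancelled. By Cauchy's estimate, the impulse response of $G$ at lag $k$ is $O(\delta\nu_0^k)$ for any fixed $\nu_0>\mu$ and all small $\delta$.

Take $\delta=n^{-1/\beta-\epsilon}$. Let $\kappa_*=\min\{1,\alpha\log(1/\mu)/\log\gamma\}$ if $\gamma>1$, and $\kappa_*=1$ otherwise. Then $\beta=\min\{2,\alpha+\kappa_*\}$. Choose $\kappa\in(0,\kappa_*)$ so close to $\kappa_*$ that

$$(1/\beta+\epsilon)\min\{2,\alpha+\kappa\}>1. \tag{15}$$

As $\mu^\alpha\gamma^\kappa<1$, we can fix $\mu<\nu_0<\nu<1$ with

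$$\nu^\alpha(2\nu/\rho)^\kappa<1. \tag{16}$$

Part (ii): Run the scheme on the system $\theta$. Let $(\zeta_t)_{t\ge1}$ be i.i.d. standard normal and independent of $(\Xi,U,N)$. Put

$$M=N-\zeta,\qquad Z=\zeta/A,\qquad X^\circ=X-Z=(BU+M)/A,\qquad V=GM.$$

With $R=\log n$, define

$$\Gamma_t\triangleq\{|X_t^\circ-C_t|\le R+|V_t|\},\qquad\tilde V_t\triangleq V_t\,\mathbb I(\Gamma_t,\ |V_t|\le1),\qquad X'\triangleq X+V-\tilde V.$$

By (14), $X'$ is the output of the system $\theta^\delta$ with input $U$ and noise

$$N'=\frac M{1+\delta}+\zeta+u,\qquad u\triangleq\Big(\frac{A^\delta}A-1\Big)(BU+\zeta)-A^\delta\tilde V. \tag{17}$$

Let $\mathcal G$ be the event that $|\zeta_t|\le R$ and $|Z_t|\le R$ for all $t\le n$. Its complement has probability $O(n^{-2})$.

Suppose that $\mathcal G$ holds and that no event $\Gamma_t\cap\{|V_t|>1\}$, $t\le n$, occurs. On $\Gamma_t$ we then have $X'_t=X_t$. Off $\Gamma_t$ we have $|X_t-C_t|>|V_t|=|X'_t-X_t|$. By induction, the scheme produces the same thresholds and bits for $X'$ as for $X$, up to time $n$. Thus the two records differ with probability at most $O(n^{-2})+J$, where

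$$J\triangleq\sum_{t\le n}\mathbb E\big[\min\{1,V_t^2\}\,\mathbb I(\Gamma_t)\big].$$

Part (iii): The pairs $(M_t,\zeta_t)$ are i.i.d. with density $g(x,y)=f(x+y)e^{-y^2/2}/\sqrt{2\pi}$. We pass from them to $(M_t/(1+\delta),\zeta_t+u_t)_{t\le n}$ in two steps, keeping $\Xi$ and $U$ fixed.

First replace $\zeta_t$ by $\zeta_t+u_t$. The filter $A^\delta/A-1$ is strictly causal, so $u_t$ is a function of $\Xi$, $U$, $(M_s)_{s\le t}$ and $(\zeta_s)_{s<t}$. The replacement is therefore a triangular bijection that preserves Lebesgue measure. The Kullback–Leibler divergence of the new law from the old one equals

$$\sum_{t\le n}\mathbb E\big[\log g(M_t,\zeta_t)-\log g(M_t,\zeta_t+u_t)\big].$$

The score $\partial_y\log g(M_t,\zeta_t)$ is square integrable and has zero mean given the variables which determine $u_t$. By Assumption 4, $\partial_y^2\log g$ is bounded. Taylor's formula thus bounds the divergence by $O(\sum_t\mathbb Eu_t^2)$. This is $O(n\delta^2+J)$, since the absolute sum of the impulse response of $A^\delta/A-1$ is $O(\delta)$.

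Second, divide the first coordinates by $1+\delta$. The family $sg(sx,y)$ has Fisher information $s^{-2}\mathbb E(1+M_1\ell'(N_1))^2$ in $s$. This is finite, because $M_1=N_1-\zeta_1$ and both $\ell'(x)$ and $x\ell'(x)$ are bounded. Under the original law, this step therefore costs $O(\delta^2)$ per sample in squared Hellinger distance, and $O(\sqrt n\,\delta)$ in total variation.

Applying the same map to two laws does not increase their distance. By Pinsker's inequality and the triangle inequality, the laws of $(\Xi,U,N')$ and $(\Xi,U,N)$ up to time $n$ are within $O(\sqrt{n\delta^2+J})$ in total variation. With Part (ii),

$$\mathrm{TV}(\mathbb P^n_\theta,\mathbb P^n_{\theta^\delta})=O\big(n^{-2}+J+\sqrt{n\delta^2+J}\big). \tag{18}$$

Since $\beta\le2$, we have $n\delta^2\to0$. It remains to show that $J\to0$.

Part (iv): Fix $0\le k<t$, and condition on $\Xi$, $U$ and all noise terms except $N_{t-k}$. Then $X_t=h_kN_{t-k}+\text{constant}$. The threshold $C_t$ depends on $N_{t-k}$ only through $Y_{t-k},\dots,Y_{t-1}$, so it takes at most $2^k$ values. The condition $|X_t-C_t|\le v$ therefore confines $N_{t-k}$ to $2^k$ intervals of length $2v/|h_k|$. By Assumption 1, for $x\ge1$,

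$$\mathbb P\big(|N_{t-k}|\ge x,\ |X_t-C_t|\le v\big)=O\Big(x^{-\alpha}\min\Big\{1,\frac{2^kv}{|h_k|x}\Big\}\Big). \tag{19}$$

Let $S_t=\max_{0\le k<t}\nu^k|N_{t-k}|$ and $S\ge1$. Apply (19) with $x=S\nu^{-k}$, use $\min\{1,y\}\le y^\kappa$, and sum over $k$. The series converges by (G3) and (16), which gives

$$\mathbb P\big(S_t\ge S,\ |X_t-C_t|\le v\big)=O\big(S^{-\alpha}(v/S)^\kappa\big). \tag{20}$$

On $\mathcal G$ we have $|V_t|=O(\delta(S_t+R))$, and $\Gamma_t$ implies $|X_t-C_t|\le2R+|V_t|$. Split according to $S_t<1$ or $S\le S_t<2S$, where $S=1,2,4,\dots$. In the second case use (20) with $v$ of order $R(1+\delta S)$. We obtain

$$\frac Jn=O\Big(n^{-2}+R^2\delta^2+R^3\sum_S\min\{1,\delta^2S^2\}\,S^{-\alpha}(S^{-1}+\delta)^\kappa\Big).$$

The terms with $S\le1/\delta$ are $O(\delta^2S^{2-\alpha-\kappa})$, and the others are $O(\delta^\kappa S^{-\alpha})$. Hence the sum is $O(\delta^{\min\{2,\alpha+\kappa\}}\log(1/\delta))$. By (15), $J\to0$, which proves (a).

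If the thresholds ignore past bits, the factor $2^k$ disappears from (19), and so does the factor $2$ from (16). Every $\kappa<1$ is then admissible, because $\mu\le\rho<1$. This proves the version of (a) stated in (c).

Part (v): Suppose that (b), or its version in (c), fails. The exponent is continuous in $\theta$, and the factors $A_1,A_2$ depend smoothly on $\theta$ near a generic point. By Lemma 1, there is a compact set $F$ of positive measure, consisting of generic points of the set in (b), inside a ball on which the factors are smooth and $|1/\beta-\sigma|\le\epsilon/4$ for some constant $\sigma$.

Put $\delta_n=n^{-\sigma-\epsilon/2}$ and $\Phi_n(\theta)=\theta^{\delta_n}$. These maps converge to the identity in $C^1$ near $F$. For some $c_0>0$ they move every point of $F$ by at least $3c_0\delta_n$. Let

$$\psi_n(\theta)=\mathbb P^n_\theta\big(\|\hat a_n-a\|\le c_0\delta_n\big).$$

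On $F$ we have $\psi_n\to1$ by hypothesis. Hence $\psi_n\circ\Phi_n\to0$ on $F$ by (a), and $\int_F\psi_n\circ\Phi_n\to0$.

On the other hand, the sets $\Phi_n(F)$ lie in shrinking neighbourhoods of the compact set $F$, and their measures tend to its measure $|F|$. Thus $|F\cap\Phi_n(F)|\to|F|$. A change of variables gives

$$\int_F\psi_n\circ\Phi_n\ \ge\ (1-o(1))\int_{F\cap\Phi_n(F)}\psi_n\ \to\ |F|>0,$$

which is a contradiction. $\square$

## 5. EXAMPLES

We evaluate (2) for three generic systems. The rates below are optimal in the sense of Theorems 1 and 2(a), up to factors $n^{o(1)}$.

*A first-order system.* Let $p=1$, $0<|a_1|<1$, with $B$ coprime to $A$, and let the noise be Cauchy. Then $\beta=\min\{2,\log_2(2/|a_1|)\}$. The rate is $n^{-1/2}$ for $|a_1|\le1/2$, it is about $n^{-0.87}$ for $|a_1|=0.9$, and its exponent tends to one as $|a_1|\to1$. By Theorem 2(c), this improvement requires feedback from the sensor to the threshold.

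*A second-order system.* Csáji and Weyer [2012] simulated $a=(0.2,0.3)$, $b=(0.4,0.5)$. Here $\rho\approx0.657$, $\mu\approx0.457$ and $\beta_0\approx3.37\alpha$. If their Gaussian noise is replaced by Student noise with $\alpha$ degrees of freedom, all three regimes occur.

| Tail index | Optimal rate | Attained by |
|---|---|---|
| $1\le\alpha<2$ | $n^{-1/2}$ | Algorithm A |
| $\alpha_0\le\alpha\le1$, where $\alpha_0\approx0.42$ | $n^{-1/(1+\alpha)}$ | Algorithm B |
| $0<\alpha\le\alpha_0$ | $n^{-1/\beta_0}$ | Algorithm C |

*A third-order system.* Let the poles be $0.9$, $0.8$ and any $\lambda_3\in(0,0.8)$, with $B$ coprime to $A$ and Cauchy noise. Then $\beta\approx1.39$, whatever $\lambda_3$ is. All three poles can be estimated at a rate of about $n^{-0.72}$, even if the third mode dies out long before the bisection ends. That pole is recovered from the ratio of the first two residues.

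## 6. CONCLUDING REMARKS

We have determined the best rate exponent for the autoregressive coefficients of almost every stable ARX system observed through an adjustable binary sensor, when the inputs are i.i.d. and light-tailed and the noise has a smooth power-law density with infinite variance. The exponent depends only on the tail index and on the largest and median pole moduli. It can be attained without knowing any of them.

The results concern exponents only. The factors $n^{o(1)}$ in our scheme are large, and we make no claim about its performance at moderate sample sizes. Open problems include (i) finding the exact logarithmic factors and a simple recursion with the same exponent; (ii) treating nongeneric systems, for which zeros of the impulse response invalidate (19); and (iii) determining the best rate for each individual pole.
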